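# Multi-Resource Scheduling of Independent Query Pipelines with a Sublinear Performance Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel database system must run all clones of an operator pipeline simultaneously, on sites that each offer $d$ time-shared and $s$ space-shared resources. Garofalakis and Ioannidis considered independent pipelines that pass a simple size test and whose clones take at most a fraction $\lambda<1$ of any space-shared resource. They obtained a performance ratio of $d^2(1+\frac{s}{1-\lambda})+\frac{2s^2}{1-\lambda}+1$. Under the same assumptions, we give a deterministic polynomial-time algorithm whose ratio, for every fixed $\lambda$, is
$$O\!\left(s^{1/\lceil 1/\lambda\rceil}\cdot\frac{\log d}{\log\log\log d}\right).$$
One version staggers the pipelines in time and is measured against the unrestricted optimum. A second version builds layers, as the earlier algorithm does, and is measured against the best shelf schedule. When $d$ and $s$ are part of the input, the dependence on $d$ is optimal up to a constant factor for every fixed $s$ and $\lambda$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The exponent of $s$ is optimal unless $\mathrm P=\mathrm{NP}$. For sites with few resources, we also give a fast layered algorithm with ratio $d+\frac{2s}{1-\lambda}+1$.

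## 1 Introduction

Shared-nothing database systems speed up a query by splitting each operator into *clones* and spreading the clones over many sites. The response time then depends on how well the clones at a site share its resources. These resources are of two kinds.

- **Time-shared (TS) resources**, such as CPUs and disks, can serve any number of clones. Contention makes the clones slower.
- **Space-shared (SS) resources**, such as memory, have a capacity that may never be exceeded.

Pipelining ties the sites together, because the clones of a pipeline start and finish at the same moment. One congested disk therefore delays the entire pipeline, which meanwhile holds memory at all of its sites.

Garofalakis and Ioannidis [GI97, GI14] formalized this setting for $d$ TS and $s$ SS resources per site. Their main theorem [GI14, Theorem 4.3] concerns independent pipelines whose clones need at most a fraction $\lambda<1$ of each SS resource. It shows that their algorithm LevelSched has performance ratio at most
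$$d^2\Big(1+\frac{s}{1-\lambda}\Big)+\frac{2s^2}{1-\lambda}+1. \tag{1}$$
Much better bounds have since been found for special cases. For example, a single pipeline with no SS demands is an instance of vector scheduling, which admits ratio $O(\log d/\log\log d)$ [HS19, IKKP19]. We know of no improvement on (1) for the full problem, where the scheduler chooses both when each pipeline runs and where its clones go.

**Our Contributions.** We keep the assumptions of LevelSched, including its limit on the size of a single pipeline (Section 2.3). Our main result, Theorem 4.3, replaces (1) by
$$O\big(s^{1/\lceil1/\lambda\rceil}\log d/\log\log\log d\big)$$
for every fixed $\lambda$. Uniformly in $\lambda$, the ratio is $O\big(\sqrt{s/(1-\lambda)}\,\log d/\log\log\log d\big)$. We prove this for unrestricted schedules measured against the unrestricted optimum, and for layered schedules measured against the best shelf schedule. Both guarantees use stronger lower bounds than the one behind (1), which can underestimate the optimum by a factor of $d$.

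We then show that little room is left when $d$ and $s$ are part of the input.

- For fixed $s$ and $\lambda$, the best polynomial-time ratio is $\Theta(\log d/\log\log\log d)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Under this assumption, pipeline scheduling is strictly harder to approximate than vector scheduling.
- For fixed $\lambda$, the exponent $1/\lceil1/\lambda\rceil$ cannot be lowered unless $\mathrm P=\mathrm{NP}$.
- For fixed $\lambda$ and large $d\ge s^2$, we determine the worst-case gap between the optimum and our closed-form lower bound up to a constant factor, jointly in $d$ and $s$. This needs no complexity assumption.

The constants in our main theorem are large, so we also give a simple layered algorithm with ratio $d+\frac{2s}{1-\lambda}+1$. This is below (1) for all parameter values. For $d=3$, $s=1$, and $\lambda=0.2$, it lowers the guarantee from $23.75$ to $6.5$.

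**Roadmap.** Section 2 defines the problem, and Section 3 introduces our lower bounds and parameters. Section 4 develops the algorithms, and Section 5 states the matching negative results. Section 6 draws a consequence for optimizer cost models. Section 7 discusses related work and the origin of our techniques, and Section 8 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

We first describe the model, which is that of [GI14]. We then state the problem and list our assumptions.

### 2.1 System and Pipeline Model

There are $P$ identical sites. A clone $c$ has a stand-alone execution time $T_c>0$, a $d$-dimensional *work vector* $W_c$, and an $s$-dimensional *demand vector* $V_c$. All data are nonnegative rationals, and each SS capacity is normalized to $1$. The set $S$ of clones is partitioned into $N$ pipelines. For a pipeline $C$, put
$$T_C=\max_{c\in C}T_c,\qquad W_C=\sum_{c\in C}W_c,\qquad V_C=\sum_{c\in C}V_c,$$
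and let $T^{max}=\max_C T_C$. We assume $P<|S|$, since otherwise it is optimal to give each clone its own site.

The *length* $l(v)$ of a vector is its largest component. Nonnegative $n$-dimensional vectors satisfy
$$\sum_j l(v_j)\le n\cdot l\Big(\sum_j v_j\Big), \tag{2}$$
because the sum of all their components lies between the two sides.

**Definition 2.1.** A *schedule* gives each clone a site, and each pipeline $C$ a half-open time interval of some length $t_C\ge T_C$. During that interval, a clone $c\in C$ holds $V_c$ and works at rate $W_c/t_C$. At every site and instant, the total demand and the total rate must both have length at most $1$. The *response time* is the time at which the last interval ends.

In a *shelf schedule*, any two pipelines that share a site have equal or disjoint intervals. In a *layered schedule*, this holds for all pairs of pipelines. ∎

Shelf schedules are the schedules by compatible subsets of [GI14, Section 4.2], and LevelSched produces layered ones. As in that paper, the shortest feasible length of a layer is the larger of its longest stand-alone time and its heaviest load on a TS resource of a site. We write $\mathrm{OPT}$ for the optimal response time and $\mathrm{OPT}_{sh}\ge \mathrm{OPT}$ for the optimum over shelf schedules.

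### 2.2 Problem Statement and Overview of Approach

> **Given:** $N$ independent pipelines and $P$ sites, with $d$ TS and $s$ SS resources at each site.
>
> **Find:** A schedule (or a shelf schedule) of minimum response time.

Our main algorithm has three steps.

1. Treat the system as one pool of resources, and choose time intervals so that the pooled SS demand stays small.
2. Map the clones to sites, respecting the SS capacities but allowing a bounded TS overload.
3. Slow the schedule down to remove that overload.

A single packing procedure carries out both of the first two steps. Pipelines that are too large for the first step are run one at a time.

### 2.3 Assumptions

**A.1 Ideal Time-Sharing.** Sharing a TS resource has no overhead, and a clone uses it at a uniform rate. Both facts are built into Definition 2.1. A clone running alone cannot use a resource for longer than it runs, so $l(W_c)\le T_c$.

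**A.2 Granular Clones.** The clones are given, and $l(V_c)\le\lambda$ for some $0<\lambda<1$.

**A.3 Schedulable Pipelines.** Every pipeline has $l(V_C)\le P(1-\lambda)/s$. LevelSched needs this as well, since it puts each pipeline in a layer that obeys this bound.

These assumptions hold throughout the paper, including in the instances used for our negative results.

## 3 Quantifying the Cost of Co-Scheduling

This section gives the lower bounds against which we measure schedules, and the two factors that make up our ratio.

### 3.1 Lower Bounds on Response Time

Bound (1) is proved relative to
$$LB=\max\Big\{T^{max},\ \frac{l(\sum_C W_C)}{P},\ \frac{l(\sum_C T_CV_C)}{P}\Big\}.$$
No ratio below $d$ can be proved in that way, as the next example shows. We write $\mathbf u_i$ for the $i$-th unit vector.

**Example 3.1.** Let $s=1$ and $\lambda<1/2$, and take an integer $z\ge\max\{d,1/\lambda\}$. For $i=1,\dots,d$, pipeline $i$ has $zP$ clones with time $1/z$, work $\mathbf u_i/z$, and demand $(1-\lambda)/z$. Then $LB=1$. However, each pipeline runs for at least one time unit and holds more than half of all memory. Thus $\mathrm{OPT}\ge d$. ∎

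The remedy is to charge a pipeline for the time that its own work forces it to run. Define
$$\tau_C=\max\Big\{T_C,\frac{l(W_C)}P\Big\},\qquad LB^*=\max\Big\{T^{max},\ \frac{l(\sum_C W_C)}{P},\ \frac{l(\sum_C \tau_CV_C)}{P}\Big\}.$$
Note that $\tau_C\le LB^*$ for every $C$. Shelf schedules need a separate bound, because they can be far from $\mathrm{OPT}$.

**Example 3.2.** Let $P=s=1$, $\lambda=1/2$, and $d\ge2$. For $i=1,\dots,d$, take $d^i$ one-clone pipelines with time $d^{-i}$, work $d^{-i}\mathbf u_i$, and demand $1/d$. Running the $d$ classes side by side gives $\mathrm{OPT}=1$.

A shelf holds at most $d$ clones. Its longest clones account for at least half of its total stand-alone time, and they all use the same TS resource. The stand-alone times of all clones sum to $d$, so $\mathrm{OPT}_{sh}\ge d/2$. ∎

Let $\mathcal H$ be the set of powers of two in $[\min_C\tau_C,\ 2\sum_cT_c]$. For $\hat h\in\mathcal H$, consider the following linear program, in which $h$ ranges over the members of $\mathcal H$ up to $\hat h$. Its variables are nonnegative, and $x_{C,h}=0$ whenever $h<\tau_C$.
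$$\begin{aligned}
\text{minimize }\ \sum_hy_h\quad\text{subject to}\quad &\sum_hx_{C,h}=1&&\text{for all }C,\\
&l\Big(\sum_Cx_{C,h}W_C\Big)\le Py_h,\quad l\Big(\sum_Cx_{C,h}\,hV_C\Big)\le Py_h&&\text{for all }h.
\end{aligned}\tag{3}$$
Here $y_h$ stands for the average time that a site spends on shelves of length about $h$. Let $Y(\hat h)$ be the optimal value, or $\infty$ if (3) is infeasible, and put
$$LB_{sh}=\tfrac12\min_{\hat h\in\mathcal H}\max\{\hat h,Y(\hat h)\}.$$
This bound can be computed in polynomial time.

**Lemma 3.1.** $LB\le LB^*\le\mathrm{OPT}$ and $LB_{sh}\le\mathrm{OPT}_{sh}$. ∎

### 3.2 The Dilution and Slowdown Factors

Our algorithm keeps the SS utilization below $1/\rho$ and slows the pipelines down by a factor $\kappa$. To define these factors, write $k_\lambda=\lceil1/\lambda\rceil$ and $\pi_k=\prod_{j=1}^{k-1}(1-j\lambda)$.

**Definition 3.1.**

- The *dilution factor* $\rho$ is the least positive integer such that $\rho^k\pi_k\ge s$ for some integer $k$ with $2\le k\le\min\{k_\lambda,s+1\}$. We fix such a $k$ and call it $k^*$.
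- The integer $g\ge2$ is the least one with $\rho^g\,g!\ge d$.
- The *slowdown factor* $\kappa\ge2$ is the least integer with $\kappa!\ge 2d\,(2g)^\kappa$. ∎

**Proposition 3.1.**

(a) We always have $\rho\le2\sqrt{s/(1-\lambda)}$. If $\lambda\le1/2$, then $\rho\le\lceil e\max\{2,s^{1/\lfloor1/\lambda\rfloor}\}\rceil$. For fixed $\lambda$, we have $s^{1/k_\lambda}\le\rho=O(s^{1/k_\lambda})$.

(b) For $d\ge16$, let $\Lambda=\min\{\ln d,\ \ln(\rho\ln d)\}$. Then
$$\kappa\le\Big\lceil\frac{12\ln d}{\ln\Lambda}\Big\rceil\le\Big\lceil\frac{12\ln d}{\ln\ln\ln d}\Big\rceil .$$
For $d<16$, $\kappa$ is bounded by an absolute constant. ∎

Accordingly, we read $\log d/\log\log\log d$ as a constant when $d<16$.

## 4 The Pipeline Scheduling Algorithms

We present the algorithms from the simplest to the most general. We start with the linear bound, then give the packing procedure, and then apply it to one pipeline and to many.

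### 4.1 Scheduling with Few Resources

Let $v(X)=\sum_{c\in X}l(V_c)$ be the *size* of a set $X$ of clones. By (2) and A.3, every pipeline has size at most $P(1-\lambda)$.

> **Algorithm RoundSched**
>
> 1. Sort the pipelines by non-increasing $T_C$. Cut the list greedily into maximal consecutive layers of size at most $P(1-\lambda)$.
> 2. In each layer, sort the clones by non-increasing $l(V_c)$ and cut them into rounds of $P$ clones. Pad the last round with zero clones.
> 3. In each round, give one clone to each site. Match the clones, by non-increasing $l(W_c)$, to the sites, by non-decreasing sum of the values $l(W_c)$ received so far in this layer.

**Theorem 4.1.** Under A.1–A.3, RoundSched takes $O(|S|(d+s+\log|S|))$ arithmetic operations. It produces a layered schedule with response time at most
$$d\cdot\frac{l(\sum_CW_C)}P+\frac{2s}{1-\lambda}\cdot\frac{l(\sum_CT_CV_C)}P+T^{max}\ \le\ \Big(d+\frac{2s}{1-\lambda}+1\Big)LB.\qquad∎$$

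Letting $z\to\infty$ in Example 3.1 shows that the coefficient $d$ cannot be reduced.

### 4.2 A Packing Procedure

The procedure has a *horizon* $H$ and $D$ dimensions. Dimension $i$ has a *capacity* $b_i>1$, a *budget* $\mu_i$, and an integer *order* $k_i$ with $2\le k_i\le\lceil b_i\rceil$. We write $(b)_k=b(b-1)\cdots(b-k+1)$, so that $(b_i)_{k_i}>0$.

A *request* is an explicitly listed probability distribution on pairs $(I,a)$, where $I\subseteq[0,H)$ is a half-open interval and $a\in[0,1]^D$. The request *offers* the pairs in its support. The *density* of request $j$ at a point $t$ is the vector $p_j(t)=\mathbb E[\mathbf 1_{t\in I}\,a]$. A sequence of requests is *valid* if both of the following hold.

- Each interval offered by a request is contained in, or disjoint from, each interval offered by an earlier request.
- $\sum_jp_j(t)[i]\le\mu_i$ for all $t$ and $i$.

Once pairs $(I_1,a_1),\dots,(I_j,a_j)$ have been chosen, define the potential
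$$\Phi_j=\int_0^H\sum_{i=1}^D\frac{k_i!}{(b_i)_{k_i}}\,[z^{k_i}]\Bigg(\exp\Big(z\Big(\mu_i-\sum_{r\le j}p_r(t)[i]\Big)\Big)\prod_{r\le j:\ t\in I_r}\big(1+z\,a_r[i]\big)\Bigg)dt,$$
where $[z^k]$ extracts the coefficient of $z^k$.

> **Algorithm Pack**
>
> **Input:** A valid sequence of requests.
>
> **Output:** For each request $j$, an offered pair $(I_j,a_j)$ and a translate $J_j$ of $I_j$.
>
> Set $Z=H$. For $j=1,2,\dots$ do:
>
> 1. Choose the offered pair $(I_j,a_j)$ that minimizes $\Phi_j$, taking the first one in case of a tie.
> 2. The *parent* of $j$ is the largest $r<j$ with $I_r\supseteq I_j$. If there is none, set $G_j=\{j\}$ and $J_j=I_j$.
> 3. If $j$ has parent $r$ and the vectors chosen for $G_r\cup\{j\}$ together fit all capacities, set $G_j=G_r\cup\{j\}$. Obtain $J_j$ by translating $I_j$ by the same amount as $I_r$.
> 4. If $j$ has a parent and these vectors do not fit, then $j$ *overflows*. Set $G_j=\{j\}$ and $J_j=[Z,Z+|I_j|)$, and increase $Z$ by $|I_j|$.

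Pack is deterministic and *on-line*: its output for request $j$ does not depend on later requests.

**Lemma 4.1.** On a valid sequence, Pack runs in time polynomial in the input length and $\max_ik_i$, and its output has the following properties.

(a) If $r<j$ and $J_r$ meets $J_j$, then $J_r\supseteq J_j$. If any two offered intervals are equal or disjoint, then so are any two of the $J_j$.

(b) $\sum_{j:\,t\in J_j}a_j[i]\le b_i$ for all $t$ and $i$.

(c) All the $J_j$ lie in $[0,(1+\varepsilon)H)$, where $\varepsilon=\sum_i\mu_i^{k_i}/(b_i)_{k_i}$. ∎

Reading unit intervals as sites, we obtain a rule for placing clones.

**Lemma 4.2.** There is a deterministic, on-line, polynomial-time rule Place with the following guarantee. Suppose that clones arrive with numbers $h_c\ge T_c$, and that the whole sequence satisfies
$$l\Big(\sum_cW_c/h_c\Big)\le gP,\qquad l\Big(\sum_cV_c\Big)\le\frac P{4\rho}. \tag{4}$$
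Then Place maps the clones to the $P$ sites so that each site has $l(\sum W_c/h_c)\le\kappa$ and $l(\sum V_c)\le1$. ∎

### 4.3 Scheduling a Single Pipeline

A pipeline allowed by A.3 may fill almost all of the memory, so it need not satisfy (4). We therefore balance its work first and repair the memory afterwards.

> **Algorithm SoloSched$(C)$**
>
> 1. Run Place on the clones of $C$, with $h_c=\tau_C$ and all demands replaced by zero. Call the $P$ resulting sets *bundles*. Some may be empty.
> 2. While some unassigned bundle $X$ has $v(X)>1$, pick an unassigned bundle $X'$ with $v(X')\le1-\lambda$. Move clones one at a time from $X$ to $X'$ until $v(X')>1-\lambda$. Assign $X'$ to an unused site.
> 3. Assign each remaining bundle to its own unused site.

**Theorem 4.2.** Under A.1–A.3, SoloSched runs in polynomial time and schedules $C$ in one layer of length $2\kappa\tau_C$. ∎

### 4.4 Scheduling Multiple Independent Pipelines

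Let $\beta=\lceil\log_2(4s)\rceil$. Call a pipeline *narrow* if $l(V_C)\le P/(4\rho\beta)$, and *wide* otherwise. Each narrow pipeline $C$ becomes one request. Whenever this request offers an interval of length $h\ge\tau_C$, the accompanying vector is
$$a(C,h)=\Big(\frac{W_C}{hP},\ \frac{4\rho\beta\,V_C}{P}\Big)\in[0,1]^{d+s}.$$
The TS dimensions have capacity and order $g$, and budget $1/\rho$. The SS dimensions have capacity and order $\beta$, and budget $\beta/6$. The two versions of our algorithm differ only in the intervals offered.

- **Staggered version.** Let $U$ be the least power of two that is at least $LB^*$, and let $H=96\rho U$. Let $h_C$ be the least power of two that is at least $\max\{\tau_C,U/N\}$. The request of $C$ is uniform on the intervals $[ih_C,(i+1)h_C)\subseteq[0,H)$ with $i$ an integer. The requests are sorted by non-increasing $h_C$.
- **Layered version.** Take $\hat h$ attaining $LB_{sh}$ and an optimal solution $(x,y)$ of (3). For each $h\le\hat h$ in $\mathcal H$, create $m_h=\lfloor24\rho y_h/h\rfloor+1$ slots of length $h$. Lay all slots end to end to form $[0,H)$. The request of $C$ offers each slot of length $h$ with probability $x_{C,h}/m_h$. The requests are taken in any order.

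> **Algorithm NestSched**
>
> 1. If $N\le\rho$, run the pipelines one after another with SoloSched, and stop.
> 2. Run Pack on the requests, obtaining an interval $J_C$ for each narrow pipeline $C$.
> 3. For each narrow $C$, list the earlier pipelines $C'$ with $J_{C'}\supseteq J_C$ in request order, followed by $C$. Feed their clones to a fresh run of Place, using a fixed order within each pipeline and $h_c=|J_{C'}|$ for $c\in C'$. Give the clones of $C$ the sites chosen in this run.
> 4. Multiply the endpoints of all intervals by $\kappa$.
> 5. Append the wide pipelines one after another, using SoloSched.

The following is our main result.

**Theorem 4.3.** For independent pipelines satisfying A.1–A.3, both versions of NestSched are deterministic and run in polynomial time, with $d$, $s$, and $\lambda$ part of the input. There is an absolute constant $c_0$ such that:

(a) the staggered version produces a schedule with response time at most
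$$c_0\,\rho\kappa\cdot LB^*\le c_0\,\rho\kappa\cdot\mathrm{OPT};$$

(b) the layered version produces a layered schedule with response time at most
$$c_0\,\rho\kappa\cdot\max\{LB^*,LB_{sh}\}\le c_0\,\rho\kappa\cdot\mathrm{OPT}_{sh}.$$

For every fixed $\lambda$,
$$\rho\kappa=O\Big(s^{1/\lceil1/\lambda\rceil}\cdot\frac{\log d}{\log\log\log d}\Big).\qquad∎$$

By Proposition 3.1(a), the dependence on $s$ disappears altogether when $\lambda\le1/\log_2(4s)$.

## 5 Limits on Achievable Performance

We now show in what sense Theorem 4.3 is best possible. In the first two results, an algorithm may output any schedule and is compared only with the best layered one. These results therefore apply to both parts of Theorem 4.3.

**Theorem 5.1.** There is an absolute constant $c_1>0$ for which the following holds for every fixed $s\ge1$ and $\lambda\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm guarantees, for all large $d$, a response time within a factor $c_1\ln d/\ln\ln\ln d$ of the best layered schedule. ∎

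Informally, the triple logarithm comes from two rounds of collisions. About $g\approx\log d/\log\log d$ pipelines that use the same TS resource heavily may coincide in time. Their clones then collide at the sites, raising an average load of $g$ to about $\log d/\log((\log d)/g)$. The proof makes both kinds of collision computationally hard to avoid.

**Theorem 5.2.** Fix $\lambda\in(0,1)$ and $0<\epsilon<1/k_\lambda$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees, for all large $s$, a response time within a factor $s^{1/k_\lambda-\epsilon}$ of the best layered schedule. This holds even when $d\le s$. ∎

These two theorems treat $d$ and $s$ separately. The next one shows that, relative to our lower bounds, the two losses multiply.

**Theorem 5.3.** Fix $\lambda\in(0,1)$. For all sufficiently large $d$ and all $s\le\sqrt d$, there is an instance with $\mathrm{OPT}=\Omega(\rho\kappa)\cdot\max\{LB^*,LB_{sh}\}$. In this range, the worst-case value of $\mathrm{OPT}/LB^*$ is
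$$\Theta\Big(s^{1/\lceil1/\lambda\rceil}\cdot\frac{\log d}{\log\log(s\log d)}\Big).$$
The implied constants and the threshold on $d$ depend only on $\lambda$. ∎

## 6 Parallel Query Optimization

Garofalakis and Ioannidis [GI14, Section 6] propose to estimate the cost of a plan from its critical path, average work, and average volume. For independent pipelines, the maximum of these three numbers is $LB$. Example 3.1 shows that this estimate can be too small by a factor of $d$, even when memory is the only SS resource.

Replacing $T_C$ by $\tau_C$ in the volume term keeps the estimate three-dimensional and computable in linear time. Under A.1–A.3, Theorem 4.3 shows that the corrected estimate is within a factor $O(\rho\kappa)$ of $\mathrm{OPT}$. For $s=1$ and fixed $\lambda$, its worst-case error is $\Theta(\log d/\log\log\log d)$ by Theorem 5.3. If the execution engine supports only shelf schedules, $\max\{LB^*,LB_{sh}\}$ estimates $\mathrm{OPT}_{sh}$ within a factor $O(\rho\kappa)$.

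## 7 Related Work

The model and the closest earlier result are due to Garofalakis and Ioannidis [GI97, GI14]. The later work known to us treats one class of resources at a time.

For TS resources, Chekuri and Khanna [CK04] gave an $O(\log^2d)$-approximation for vector scheduling and an approximation scheme for fixed $d$. Harris and Srinivasan [HS19] and Im et al. [IKKP19] reached $O(\log d/\log\log d)$. Sandeep [San21] proved hardness $(\log d)^{1-\epsilon}$ unless NP has zero-error quasi-polynomial algorithms. Theorem 5.1 shows that, under its complexity assumption, the vector scheduling ratio cannot be extended to multiple pipelines once a single SS resource is present.

For SS resources, the closest problem is vector bin packing. When all components are at most $1/B$, Azar et al. [ACKS13] gave an on-line ratio of $O(s^{1/(B-1)}\log s)$ and an on-line lower bound of $\Omega(s^{1/B-\epsilon})$. Off-line, ratio $O(\log s)$ is attainable when $s$ is a constant [CK04]. Recently, Azar, Das, and Sun [ADS26] considered jobs of different durations on one site. They obtained asymptotically near-optimal schedules when every demand is $O(\epsilon^2/\log(s/\epsilon))$. Their bound is stronger than ours in that regime, but their model has neither TS resources nor co-scheduling across sites.

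Several of our tools are borrowed.

- Placing jobs at random aligned times, longest first, and appending those that overflow is the approach of [ADS26]. Random assignment with separate treatment of overflow also appears in [IKKP19].
- Tail bounds from elementary symmetric polynomials are due to Schmidt, Siegel, and Srinivasan [SSS95]. Our potential is a pessimistic estimator in the sense of Raghavan [Rag88].
- SoloSched adapts Walker's alias method [Wal77]. RoundSched combines the shelf analysis of Coffman et al. [CGJT80] with the standard device of dealing sorted items in rounds.
- Theorem 5.1 uses the coloring game of Feige et al. [FHKS03], whose answers can be partitioned into perfect strategies (see [CKN17, Section 2]). Using such coverings to prove hardness goes back to Feige and Kilian [FK98]. Our reduction composes two copies of the game at very different scales.
- Theorem 5.2 adapts the clique-based reductions of [CK04, ACKS13].

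A triple logarithm also arises from two compounded sources of imbalance in the analysis of selfish load balancing by Czumaj and Vöcking [CV07].

## 8 Conclusions

Under the assumptions of LevelSched and for fixed $\lambda$, we have reduced the performance ratio for independent pipelines from $O(d^2s+s^2)$ to $O(s^{1/\lceil1/\lambda\rceil}\log d/\log\log\log d)$. The bound holds for unrestricted schedules and for shelf schedules, each against its own optimum. Under the stated complexity assumptions, the order in $d$ for fixed $s$ and the exponent of $s$ are optimal.

Three questions remain. First, we have shown that the two factors multiply relative to our lower bounds, but we have not proved hardness of approximation for their product. Second, better ratios may be possible if the running time need only be polynomial for fixed $d$ and $s$. Third, our results do not cover blocking constraints between pipelines, which [GI14] also left open.

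## References

[ACKS13] Y. Azar, I. R. Cohen, S. Kamara, and F. B. Shepherd. "Tight Bounds for Online Vector Bin Packing". *STOC*, 2013.

[ADS26] Y. Azar, R. Das, and H. Sun. "Multidimensional Resource Scheduling with Small Demands". arXiv:2609.39349, 2026.

[CGJT80] E. G. Coffman, Jr., M. R. Garey, D. S. Johnson, and R. E. Tarjan. "Performance Bounds for Level-Oriented Two-Dimensional Packing Algorithms". *SIAM J. Comput.*, 9(4), 1980.

[CK04] C. Chekuri and S. Khanna. "On Multidimensional Packing Problems". *SIAM J. Comput.*, 33(4), 2004.

[CKN17] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. "Almost Polynomial Hardness of Node-Disjoint Paths in Grids". arXiv:1711.01980, 2017.

[CV07] A. Czumaj and B. Vöcking. "Tight Bounds for Worst-Case Equilibria". *ACM Trans. Algorithms*, 3(1), 2007.

[FHKS03] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. "Approximating the Domatic Number". *SIAM J. Comput.*, 32(1), 2003.

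[FK98] U. Feige and J. Kilian. "Zero Knowledge and the Chromatic Number". *J. Comput. Syst. Sci.*, 57(2), 1998.

[GI97] M. Garofalakis and Y. Ioannidis. "Parallel Query Scheduling and Optimization with Time- and Space-Shared Resources". *VLDB*, 1997.

[GI14] M. Garofalakis and Y. Ioannidis. "Multi-Resource Parallel Query Scheduling and Optimization". arXiv:1403.7729, 2014.

[HS19] D. G. Harris and A. Srinivasan. "The Moser–Tardos Framework with Partial Resampling". *J. ACM*, 66(5), 2019.

[IKKP19] S. Im, N. Kell, J. Kulkarni, and D. Panigrahi. "Tight Bounds for Online Vector Scheduling". *SIAM J. Comput.*, 48(1), 2019.

[Rag88] P. Raghavan. "Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs". *J. Comput. Syst. Sci.*, 37(2), 1988.

[Raz98] R. Raz. "A Parallel Repetition Theorem". *SIAM J. Comput.*, 27(3), 1998.

[San21] S. Sandeep. "Almost Optimal Inapproximability of Multidimensional Packing Problems". *FOCS*, 2021. arXiv:2101.02854.

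[SSS95] J. P. Schmidt, A. Siegel, and A. Srinivasan. "Chernoff–Hoeffding Bounds for Applications with Limited Independence". *SIAM J. Discrete Math.*, 8(2), 1995.

[Wal77] A. J. Walker. "An Efficient Method for Generating Discrete Random Variables with General Distributions". *ACM Trans. Math. Softw.*, 3(3), 1977.

[Zuc07] D. Zuckerman. "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number". *Theory of Computing*, 3, 2007.

## A Proofs of Theoretical Results

**Proof of Lemma 3.1.** The inequality $LB\le LB^*$ is immediate. Consider a schedule with response time $T$. Clearly $T\ge T^{max}$. In each TS dimension, the system does at most $P$ units of work per unit of time. Hence $PT\ge l(\sum_CW_C)$, and $t_C\ge\tau_C$ for every $C$. Integrating the SS constraints over all sites and times gives $PT\ge l(\sum_Ct_CV_C)\ge l(\sum_C\tau_CV_C)$. Thus $T\ge LB^*$.

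For the second claim, note that each pipeline fits on the $P$ sites by itself. Indeed, if greedy placement failed, every site would have size above $1-\lambda$, whereas $v(C)\le P(1-\lambda)$. Running the pipelines one at a time therefore shows $\mathrm{OPT}_{sh}\le\sum_cT_c$.

Take an optimal shelf schedule. Round each $t_C$ up to a power of two $h(C)$, which lies in $\mathcal H$. Set $x_{C,h(C)}=1$ and $\hat h=\max_Ch(C)\le2\,\mathrm{OPT}_{sh}$. A *shelf* is a site together with the interval of some clone at that site. Let $n_h$ count the shelves whose length rounds to $h$, and set $y_h=hn_h/P$.

Each such shelf carries work at most $h$ and demand at most $1$ in every dimension, so (3) is satisfied. The shelves of a site are disjoint, so $\sum_hy_h\le2\,\mathrm{OPT}_{sh}$. ∎

**Proof of Proposition 3.1.** (a) Taking $k=2$ gives $\rho\le\lceil\sqrt{s/(1-\lambda)}\rceil\le2\sqrt{s/(1-\lambda)}$.

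If $\lambda\le1/2$, take $k=\min\{\lfloor1/\lambda\rfloor,s+1\}$. Since $\lambda\le1/k$, we have $\pi_k\ge k!/k^k\ge e^{-k}$. Hence $\rho\le\lceil es^{1/k}\rceil$, and the second bound follows from $s^{1/(s+1)}\le2$.

For fixed $\lambda$ and $s\ge k_\lambda$, take $k=k_\lambda$. Then $\pi_k$ is a positive constant, so $\rho=O(s^{1/k_\lambda})$. Finally, $\rho^{k_\lambda}\ge\rho^{k^*}\ge s$ always holds.

(b) Put $L=\ln d$, so that $1<\ln L\le\Lambda\le L$. We use $j!\ge(j/e)^j$ and $e^x\ge ex$. Let $g_0=\lceil2L/\Lambda\rceil$, which lies in $[2,3L/\Lambda]$. Since $\rho L\ge e^\Lambda$,
$$\frac{\rho g_0}e\ge\frac{2e^\Lambda}{e\Lambda}\ge e^{\Lambda/2}.$$
Therefore $\rho^{g_0}g_0!\ge e^{\Lambda g_0/2}\ge d$, and so $g\le3L/\Lambda$.

Now let $\kappa_0=\lceil12L/\ln\Lambda\rceil\ge2$. Then
$$\frac{\kappa_0}{2eg}\ge\frac{2\Lambda}{e\ln\Lambda}\ge\sqrt\Lambda .$$
Hence $\kappa_0!/(2g)^{\kappa_0}\ge\Lambda^{\kappa_0/2}\ge d^6\ge2d$, and so $\kappa\le\kappa_0$. The case $d<16$ follows because $g$ and $\kappa$ are non-decreasing in $d$. ∎

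**Proof of Theorem 4.1.** Let $S_j$ be the set of clones in layer $j$, and let $T_j$ be their largest stand-alone time.

The first clone that a site receives has size at most $\lambda$. Each later clone has size at most the average size in the preceding round. The site therefore receives total size at most $\lambda+v(S_j)/P\le1$, so the layer is feasible.

Call the sum of $l(W_c)$ at a site its load. We claim that two loads never differ by more than $T_j$. If sites with loads $x\le x'$ receive $w\ge w'$, the new difference is $(x'-x)-(w-w')$. By induction both bracketed terms lie in $[0,T_j]$, which proves the claim. Layer $j$ thus needs time at most $T_j+\sum_{c\in S_j}l(W_c)/P$. By (2), the second terms sum over all layers to at most $d\,l(\sum_CW_C)/P$.

The pipelines of layer $j$, together with the first pipeline of layer $j+1$, have total size above $P(1-\lambda)$. Each of them has $T_C\ge T_{j+1}$. A pipeline appears in at most two such sets, so by (2),
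$$P(1-\lambda)\sum_{j\ge2}T_j\le2\sum_CT_C\,v(C)\le2s\cdot l\Big(\sum_CT_CV_C\Big).$$
Adding $T_1=T^{max}$ gives the bound. The algorithm only computes lengths and sorts, and the padding clones need not be stored. This gives the running time. ∎

**Proof of Lemma 4.1.** For $t\in[0,H)$, the *chain at $t$* lists the requests $j$ with $t\in I_j$ in increasing order. By validity, their intervals are nested. The first member has no parent, and the parent of every other member is its predecessor in the chain. Cut the chain into *runs* just before each overflowing request. Then $G_j$ is the part of the run of $j$ up to and including $j$.

Divide the output axis into *blocks*: the interval $[0,H)$, and one interval $J_j$ for each overflowing $j$. In Step 3, $J_j$ is contained in the output interval of the parent. Hence each $J_j$ lies in one block, and all requests in a block are translated by the same amount. The first run of a chain lies in $[0,H)$, and every other run lies in the block of its first member. Different runs of a chain thus lie in different blocks.

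(a) and (b). Suppose that $r<j$ and that $J_r$ meets $J_j$. Then they lie in the same block and have the same translation. So $I_r$ meets $I_j$, and (a) follows from validity.

Moreover, $r$ and $j$ lie in a common chain and in the same run, so $r\in G_j$. All requests covering a given output point therefore belong to $G_j$, where $j$ is the last of them. The set $G_j$ fits the capacities, either by the test in Step 3 or because it is a singleton. This proves (b).

(c) We have $\Phi_0=\varepsilon H$. Fix the first $j-1$ choices and draw $(I_j,a_j)$ from request $j$. For given $t$ and $i$, the new factor in the product has expectation $1+z\,p_j(t)[i]$. Coefficient by coefficient, this is at most $\exp(z\,p_j(t)[i])$. All other factors have nonnegative coefficients, by the budget condition. Hence $\mathbb E\,\Phi_j\le\Phi_{j-1}$, and Step 1 ensures $\Phi_j\le\Phi_{j-1}$.

Let $E_k$ denote the $k$-th elementary symmetric polynomial. Replacing the exponential by $1$ in the final potential can only decrease it, so
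$$\int_0^HF(t)\,dt\le\varepsilon H,\qquad\text{where }F(t)=\sum_i\frac{k_i!}{(b_i)_{k_i}}\,E_{k_i}\big(a_j[i]:t\in I_j\big). \tag{5}$$

Next, suppose that some numbers in $[0,1]$ sum to more than $b$, and let $k\le\lceil b\rceil$. Then they satisfy $k!\,E_k\ge(b)_k$. To see this, write $k!\,E_k$ as a sum over ordered $k$-tuples of distinct indices. Once any $r<k$ indices are fixed, the remaining numbers sum to more than $b-r>0$.

Each overflowing request $j$ in the chain at $t$, with parent $r$, gives a set $G_r\cup\{j\}$ that exceeds some capacity $b_i$. By the inequality just proved, the $k_i$-element subsets of this set contribute at least $1$ to $F(t)$. The sets for two different overflows in the chain share at most one request. Since $k_i\ge2$, no monomial is counted twice.

Thus at most $F(t)$ overflowing requests have $t\in I_j$. Integrating and using (5), their total length is at most $\varepsilon H$. This proves (c).

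Finally, the integrand of $\Phi_j$ is constant between consecutive endpoints of offered intervals. Each required coefficient is a rational number of polynomial size, obtained by multiplying series truncated at degree $k_i$. So Pack runs in polynomial time. ∎

**Proof of Lemma 4.2.** Run Pack with $H=m=\lceil P/2\rceil$. The request of clone $c$ is uniform on $[0,1),\dots,[m-1,m)$, with vector $(W_c/h_c,\ V_c/\lambda)\in[0,1]^{d+s}$. The TS dimensions have capacity and order $\kappa$, and budget $2g$. The SS dimensions have capacity $1/\lambda$, order $k^*$, and budget $1/(2\rho\lambda)$.

The density of a request is its vector divided by $m$, so (4) makes the sequence valid. Since $(1/\lambda)_k=\lambda^{-k}\pi_k$,
$$\varepsilon=\frac{d\,(2g)^\kappa}{\kappa!}+\frac{s}{(2\rho)^{k^*}\pi_{k^*}}\le\frac12+\frac14 .$$
Every output interval has the form $[i-1,i)$ for an integer $i\le7m/4<2m$. Hence $i\le2m-1\le P$, and we send the clone to site $i$. Lemma 4.1(b) gives the two bounds at each site. ∎

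**Proof of Theorem 4.2.** Since $l(W_C)/\tau_C\le P$, Lemma 4.2 applies in Step 1. The work of each bundle therefore has length at most $\kappa\tau_C$.

We claim that the unassigned bundles always have average size at most $1-\lambda$. This holds initially because $v(C)\le P(1-\lambda)$. Whenever it holds, the bundle $X'$ of Step 2 exists. Since $v(X)>1$, the transfer does raise $v(X')$ above $1-\lambda$, and by A.2 it stops with $v(X')\le1$. Removing a bundle of size above $1-\lambda$ preserves the claim.

Thus each site receives size at most $1$. An unassigned bundle is always a subset of an original bundle, so each site receives clones from at most two original bundles. Its work has length at most $2\kappa\tau_C$, and $2\kappa\tau_C\ge T_C$. ∎

**Proof of Theorem 4.3.** If $N\le\rho$, Theorem 4.2 gives a layered schedule of length $2\kappa\sum_C\tau_C\le2\rho\kappa\,LB^*$. Assume from now on that $\rho<N$.

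*The staggered requests are valid.* We have $h_C\le U$, so $h_C$ divides $H$. Aligned intervals whose lengths are non-increasing powers of two satisfy the nesting condition. Also $h_C\le2\tau_C+2U/N$ and $l(V_C)\le P$, so $l(\sum_Ch_CV_C)\le4PU$.

The density of $C$ is $(h_C/H)\,a(C,h_C)$ at every point. The total density is thus at most $U/H\le1/\rho$ in a TS dimension, and at most $16\rho\beta U/H=\beta/6$ in an SS dimension. Moreover, $H\le192\rho\,LB^*$, and each request offers at most $96\rho N\le96N^2$ intervals.

*The layered requests are valid.* Distinct slots are disjoint. By (3), the total density on a slot of length $h$ is at most $y_h/(hm_h)\le1/\rho$ in a TS dimension. It is at most $4\rho\beta y_h/(hm_h)\le\beta/6$ in an SS dimension. Moreover,
$$H=\sum_hhm_h\le24\rho\sum_hy_h+2\hat h\le52\rho\,LB_{sh}.$$
If $x_{C,h}>0$, then both $l(W_C)$ and $l(hV_C)$ are at most $Ph$. An optimal solution therefore has $y_h\le Nh$, and so $m_h\le24N^2+1$.

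In both versions the requests have polynomial size, so the algorithm runs in polynomial time.

*The narrow pipelines.* In Step 2,
$$\varepsilon=\frac d{\rho^g\,g!}+\frac{s\,(\beta/6)^\beta}{\beta!}\le1+s\Big(\frac e6\Big)^\beta\le\frac54 .$$
All intervals $J_C$ therefore lie in $[0,9H/4)$.

Fix an instant, and let $C_1,\dots,C_r$ be the pipelines whose intervals contain it, in request order. By Lemma 4.1(b) and the definition of $a(C,h)$, their clones satisfy (4). By Lemma 4.1(a), the list formed for $C_i$ in Step 3 is exactly $C_1,\dots,C_i$.

Place is deterministic and on-line. The sites given to all these clones are therefore those of a single run on $C_1,\dots,C_r$. By Lemma 4.2, every site has demand at most $1$ and rate at most $\kappa$ in each dimension at this instant. Step 4 divides all rates by $\kappa$, and $t_C=\kappa|J_C|\ge T_C$.

The narrow pipelines thus receive a feasible schedule of length at most $9\kappa H/4$. In the layered version, this schedule is layered by Lemma 4.1(a).

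*The wide pipelines.* Suppose that a wide pipeline exists. Then A.3 gives $P/(4\rho\beta)<P(1-\lambda)/s$, and Proposition 3.1(a) yields
$$s<4\beta\rho(1-\lambda)\le8\beta\sqrt s .$$
Hence $\sqrt s<8(\log_2s+3)$, which forces $s<2^{15}$ and $\beta\le17$. By (2),
$$\sum_{C\text{ wide}}\tau_C\le\frac{4\rho\beta}P\sum_C\tau_C\,l(V_C)\le4\beta s\,\rho\,LB^*=O(\rho\,LB^*),$$
with an absolute constant. By Theorem 4.2, Step 5 adds layers of total length $O(\rho\kappa\,LB^*)$.

Adding the two parts and applying Lemma 3.1 proves (a) and (b). The estimate of $\rho\kappa$ is Proposition 3.1. ∎

The proofs of Theorems 5.1 and 5.3 share one observation. Call $\sigma_C=1/t_C$ the *speed* of $C$. Each speed integrates to $1$ over the interval of its pipeline. Therefore:

> $(\ast)$ If the running pipelines have total speed at most $\theta$ at every instant, then the response time is at least $N/\theta$.

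**Proof of Theorem 5.1.** Let $G$ be a 5-regular graph with $n$ vertices and $m$ edges, and let $R\ge1$. We use the following terms.

- A *question* is an $R$-tuple $f=(f_1,\dots,f_R)$ of edges.
- A *point* is an $R$-tuple $u$ of vertices. It is a point *of $f$* if each $u_i$ is an endpoint of $f_i$.
- A *view* is a question $f$ together with, for each $i$ separately, an assignment of two distinct colors from $\{1,2,3\}$ to the endpoints of $f_i$.

A view gives each point of its question a *label* in $\{1,2,3\}^R$. Let $X_R$ be the set of all $6^Rm^R$ views.

In the $R$-fold coloring game, one player receives a uniformly random question $f$ and returns a view on $f$. The other receives a uniformly random point of $f$ and returns a label. They win if the view gives that label to that point.

We use the following consequence of [FHKS03, Proposition 15] and parallel repetition [Raz98], stated in [CKN17, Theorem 2.1 and Corollary 2.3]. *There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs on which, for every $R$, the players win with probability at most $2^{-\gamma R}$.* Call graphs of the second kind *no-graphs*.

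An *$r$-star at $u$* is a set of $r$ views that give $r$ distinct labels to the point $u$. Exactly $30^R$ views label $u$, so there are at most $30^{Rr}$ such stars.

**Lemma A.1.**

(a) If $G$ is 3-colorable, then $X_R$ splits into $6^R$ classes of $m^R$ views each, such that every class meets every star in at most one view.

(b) Let $G$ be a no-graph and $Y\subseteq X_R$. Let $\alpha$ be the fraction of points at which $Y$ contains an $r$-star. Then $|Y|\le(r^32^{-\gamma R}+12^R\alpha)\,m^R$.

*Proof.* (a) Fix a proper coloring $\chi$. For each $R$-tuple $(\phi_1,\dots,\phi_R)$ of permutations of the colors, form the class of views that color $f_i$ by $\phi_i\circ\chi$ for all $i$. Exactly one permutation maps a given ordered pair of distinct colors to another such pair. So the classes partition $X_R$. Within a class, the only label ever given to $u$ is $(\phi_i(\chi(u_i)))_i$.

(b) Call a point *rich* if $Y$ contains an $r$-star at it. By regularity, a random point of a random question is uniformly distributed. Each question has $2^R$ points, so at most $2^R\alpha m^R$ questions have a rich point. These questions carry at most $12^R\alpha m^R$ views.

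Let $\eta m^R$ be the number of questions that carry a view of $Y$ and have no rich point. A view on a question is determined by the labels it gives to one point and to the point formed by the opposite endpoints. Each of these questions therefore carries at most $r^2$ views of $Y$.

Let the first player return a view of $Y$ whenever possible. Let the second return a uniformly random label among those that $Y$ gives to the point received, if there is one. They win with probability at least $\eta/r$. Hence $\eta\le r2^{-\gamma R}$, and the bound follows. ∎

*The instance.* Assume that $n$ is large. Put $K=\lceil\ln n\rceil$ and $q=\lceil\ln K/\ln\ln K\rceil$. Let $R'$, and then $R$, be the least positive integers with
$$q^32^{-\gamma R'}\le\frac12,\qquad 2\cdot72^{R'}K^32^{-\gamma R}\le\frac1{Kq}. \tag{6}$$
Then $R'=O(\log q)$ and $R=O(\log K)$.

There are $P=6^{R'}$ sites and one pipeline for each view in $X_R$. Each pipeline has one clone for each view in $X_{R'}$. Every clone has time $1$, demand $m^{-R-R'}$ in the first SS dimension, and demand $0$ in the others. A pipeline has total demand $P/m^R$. So A.2 and A.3 hold for large $n$, and at most $m^R$ pipelines can run at once.

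There is one TS dimension for each choice of:

- a $K$-star $\{C_1,\dots,C_K\}$ in $X_R$;
- a point $u$ of the $R'$-fold game; and
- $q$-stars $Q_1,\dots,Q_K$ in $X_{R'}$, all at $u$.

In this dimension, the clones of $C_i$ indexed by $Q_i$ have work $1$, for $i=1,\dots,K$. All other clones have work $0$.

Since $\ln n\le K$ and $q\log q=O(\log K)$, the number of dimensions is at most
$$n^{R+R'}\,30^{RK+R'qK}\le K^{AK}$$
for an absolute positive integer $A$. Add zero dimensions so that $d=K^{AK}$. The instance can be built in time $n^{O(\log\log n)}$, and
$$\frac{\ln d}{\ln\ln\ln d}\le\frac{AK\ln K}{\ln\ln K}\le AKq. \tag{7}$$

*Suppose that $G$ is 3-colorable.* Apply Lemma A.1(a) twice. The classes of $X_R$ form the layers, and the classes of $X_{R'}$ assign the clones of each pipeline to the sites. In a layer, each site holds $m^{R+R'}$ clones, so its demand is $1$. Each TS dimension involves at most one pipeline of the layer, and at most one clone of that pipeline at each site. Every layer thus has length $1$, and the response time is $6^R$.

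*Suppose that $G$ is a no-graph.* Fix any schedule and any instant. Let $F$ be the set of running pipelines with speed above $1/(Kq)$.

Each $C\in F$ has at least $m^{R'}$ clones at some site. By Lemma A.1(b) and (6), these clones contain a $q$-star at a fraction at least $1/(2\cdot12^{R'})$ of the points. Average over all points and all $6^{R'}$ sites. We obtain a site $B$, a point $u$, and a set $F'\subseteq F$ with
$$|F'|\ge\frac{|F|}{2\cdot72^{R'}},$$
such that every pipeline of $F'$ has a $q$-star at $u$ among its clones at $B$.

The set $F'$ contains no $K$-star. Otherwise, $Kq$ clones at $B$ would share a TS dimension, each working at rate above $1/(Kq)$. Lemma A.1(b) with $\alpha=0$ now gives $|F'|\le K^32^{-\gamma R}m^R$. By (6), $|F|\le m^R/(Kq)$.

All speeds are at most $1$, and at most $m^R$ pipelines are running. The total speed is therefore at most $2m^R/(Kq)$. By $(\ast)$, the response time is at least $6^RKq/2$.

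Take $c_1=1/(3A)$. By (7), an algorithm with the stated guarantee returns response time at most $6^RKq/3$ when $G$ is 3-colorable. It would thus distinguish the two cases in time $n^{O(\log\log n)}$. ∎

**Proof of Theorem 5.2.** Write $k=k_\lambda$. For every $\epsilon'>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $n$-vertex graph within a factor $n^{1-\epsilon'}$ [Zuc07]. Given such a graph, set $d=n$, $s=n^k$, and $P=\lceil s/(1-\lambda)\rceil$.

For each vertex $u$, create $P$ one-clone pipelines with time $1$ and work $\mathbf u_u$. For each $k$-clique $Q$, create an SS dimension. In it, a clone of $u$ has demand $\lambda$ if $u\in Q$, demand $\min\{\lambda,1-\lambda\}/n$ if $u$ is adjacent to all of $Q$, and demand $0$ otherwise. The remaining SS dimensions are zero. Assumptions A.1–A.3 hold.

A site can run one clone of each vertex of an independent set in unit time. So there is a layered schedule of length $\chi$. Suppose that an algorithm returns a schedule of length $T\le s^{1/k-\epsilon}\chi=n^{1-k\epsilon}\chi$. We use three facts.

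1. The vertices present at one site at one instant contain no $(k+1)$-clique. Such a clique would create a demand above $k\lambda\ge1$.
2. For any vertex set $U$, some site at some instant holds clones of at least $|U|/T$ distinct vertices of $U$. Indeed, TS dimension $u$ carries total work $P$, so $u$ is present for at least $P$ of the $PT$ units of site-time. Such a site and instant can be found by checking all start times.
3. In a graph with at least $a^k$ vertices and no $(k+1)$-clique, an independent set of size $a$ can be found in polynomial time. This is clear for $k=1$. For larger $k$, if some vertex has at least $a^{k-1}$ neighbors, recurse on them. Otherwise the greedy algorithm succeeds.

Let $a=\lfloor n^{\epsilon/2}\rfloor$. While at least $Ta^k$ vertices are uncolored, these facts yield an independent set of $a$ uncolored vertices, which we give a new color. Then give each remaining vertex its own color. This uses at most $n/a+Ta^k=O(n^{1-\epsilon/2})\chi$ colors, which implies $\mathrm P=\mathrm{NP}$. ∎

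**Proof of Theorem 5.3.** Write $k=k_\lambda$, $L=\ln d$, and $M=\ln(sL)$. For large $d$ we have $\ln L\le M\le0.6L$. Set
$$n=\max\{k,\lfloor s^{1/k}\rfloor\},\quad K=\max\Big\{1,\Big\lfloor\frac L{2M}\Big\rfloor\Big\},\quad q=\Big\lfloor\frac M{8\ln M}\Big\rfloor,\quad P=\Big\lceil\frac3{1-\lambda}\Big\rceil ksKq .$$
Then $L/4\le KM\le0.6L$, so $Kq=\Omega(L/\ln M)$. Also $\binom nk\le s$, $n\ge s^{1/k}/2$, and $P\ge nKq$.

*The instance.* There are $N=KP$ pipelines. Each consists of $q^2$ classes of $P/q$ clones, and every clone has time $1$.

There is one TS dimension for each choice of $K$ pipelines and of $q$ classes in each of them. The clones in the chosen classes have work $1$ in this dimension, and all others have work $0$. The number of dimensions is $\binom{KP}K\binom{q^2}q^K$. Since $Kq\le L$, its logarithm is at most
$$K\big(\ln(eP)+q\ln(eq)\big)\le K\big(M+O(1)+M/8\big)\le1.5\,KM\le L$$
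for large $d$. So $d$ dimensions suffice.

In each pipeline, mark $n$ clones and number them $1,\dots,n$. There is one SS dimension for each $k$-element set $Q\subseteq\{1,\dots,n\}$. In it, a marked clone has demand $\lambda$ if its number is in $Q$, and $\lambda/n$ otherwise. Unmarked clones have demand $0$. All unused TS and SS dimensions are zero.

We have $l(V_C)\le(k+1)\lambda<3\le P(1-\lambda)/s$, so A.1–A.3 hold. Each $\tau_C$ equals $1$, and each TS dimension carries total work at most $KP$. Hence $LB^*\le3K$. Taking $\hat h=1$ and $y_1=3K$ in (3) shows that $LB_{sh}\le3K$ as well.

*Few pipelines run at once.* Among any $k+1$ marked clones, the numbers of $k$ of them lie in a common set $Q$. In that dimension, the total demand of all $k+1$ is at least $k\lambda+\lambda/n>1$. So a site holds at most $k$ marked clones, and at most $kP/n$ pipelines run at once.

*The fast pipelines have small total speed.* Fix a schedule and an instant. Call a running pipeline *fast* if $\sigma_C>2/(Kq)$. Let $z_{C,B}$ be the number of clones of $C$ at site $B$. Say that $C$ *crowds* $B$ if $C$ is fast and $z_{C,B}\ge q/2$. In that case, the $q$ classes of $C$ with the most clones at $B$ contain at least $q/2$ of these clones, and also at least $z_{C,B}/q$ of them.

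If $K$ pipelines crowded $B$, the dimension formed from these classes would have rate above $K\cdot\frac q2\cdot\frac2{Kq}=1$ at $B$. So fewer than $K$ pipelines crowd $B$, and a single dimension covers these classes for all of them. Its rate constraint gives
$$\sum_{C\text{ crowds }B}\sigma_C\,z_{C,B}\le q.$$
A fast pipeline has at least half of its $qP$ clones at sites that it crowds. Summing over the sites shows that the fast pipelines have total speed at most $2$.

The total speed of all running pipelines is therefore at most
$$2+\frac{kP}n\cdot\frac2{Kq}\le\frac{4kP}{nKq}.$$
By $(\ast)$, $\mathrm{OPT}\ge nK^2q/(4k)$. Consequently,
$$\frac{\mathrm{OPT}}{\max\{LB^*,LB_{sh}\}}\ge\frac{nKq}{12k}=\Omega\Big(\frac{s^{1/k}L}{\ln M}\Big).$$

Finally, $\rho\ge s^{1/k}$ and $M\le L$ give $\Lambda\ge M/k$ in Proposition 3.1(b). Hence $\rho\kappa=O(s^{1/k}L/\ln M)$, and the gap above is $\Omega(\rho\kappa)$. Theorem 4.3(a) supplies the matching upper bound on $\mathrm{OPT}/LB^*$. ∎
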